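# Global Optimality in Decentralized Average-Reward MARL: Two Obstructions and a Complete Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which decentralized architectures admit efficient global policy optimization. An architecture is a graph that records the arguments of each transition kernel and each reward, and the states that each agent observes. We treat every finite-horizon architecture, and every average-reward architecture in which each agent has a reward on its action and a current state that it observes. This includes networked MDPs with $k$-hop policies.

We identify two graphical obstructions, *crossed information* and *leaks*, and prove that there are no others. If either is present, computing the optimal value is NP-hard, and a leak makes even a constant additive approximation NP-hard. If neither is present, the problem reduces exactly to single-agent dynamic programming. In that case an explicit policy class has no suboptimal stationary points, and independent natural policy gradient converges to the unregularized global optimum.

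## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with limited observations maximize a common return. For one agent that sees the whole state, policy gradient finds a global optimum [1, 2]. For networked agents, the standard guarantees concern stationary points [3] or entropy-regularized objectives [4].

Zhang, Murthy, Shi and Wierman [5] trace this difference to two pitfalls, multiagency and partial observability, and give an example of each. They recover global convergence by adding enough entropy to make the objective concave. They then ask which policy classes and transition structures allow global convergence, or convergence to zero Nash gap.

The underlying problem of classifying information patterns goes back to Witsenhausen [6]. For linear systems, quadratic invariance characterizes the patterns that lead to convex problems [7, 8]. For finite stochastic models, the literature gives sufficient conditions for tractability [9] and particular hard patterns [10, 11]. We know of no published classification, even for a finite horizon. We therefore ask:

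> *For which architectures can the global optimum be found efficiently?*
>
> *Whenever it can be found, does a policy gradient method find it?*

**Our contributions.** We fix the architecture, and take the alphabets, kernels and rewards as input.

1. We define graphical forms of the two pitfalls and show that each causes NP-hardness in *every* architecture that contains it (Theorem 1). The reward structure is arbitrary, and each agent reuses one policy in all rounds.
2. We show that every other architecture is solvable in polynomial time (Theorem 2). After deleting immaterial observations and letting agents condition on certain actions that they can recompute, the single-agent performance difference identity holds exactly. This gives global convergence without regularization. The two theorems form a dichotomy (Corollary 3).
3. We settle the case of $k$-hop policies on connected networks (Corollary 4). Unless $k$ reaches the diameter, constant-accuracy optimization is NP-hard, even under arbitrarily weak interactions. Estimating the Nash gap is also NP-hard.

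## 2 Preliminaries

### 2.1 Architectures and Average Reward

An *architecture* has finitely many state variables, finitely many reward variables, and one action variable for each of $n$ agents. Each variable has a *node* in every round $t\in\mathbb Z$. The nodes form a directed acyclic graph $G$ that is invariant under time shifts. Each arc advances time by between $0$ and $L$ rounds.

- The parents of a state or a reward are states and actions. Rewards have no children.
- The parents of an action $D$ are states. They form its *observation* $O(D)$.

An *instance* gives a finite alphabet for each state and action variable, a strictly positive kernel for each state variable, and a table for each reward variable. All entries are rational and listed explicitly. We write $x_S$ for the values of a set $S$ of nodes.

A *policy* gives each agent a distribution $\pi_i(a\mid x_{O(D)})$, used in every round. Let $J(\pi)$ be the long-run average of the total reward per round, and let $J^\star=\sup_\pi J(\pi)$.

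Each state takes any prescribed value with probability bounded below. Among $2L+1$ consecutive rounds, the actions of the last $L+1$ observe only states of those rounds. Hence the process satisfies a Doeblin condition and converges to a unique stationary law from every start.

**Assumption 1.** Either $L=0$, or for every action $D$ some reward has among its parents both $D$ and a state of $O(D)$ from the round of $D$.

The networked MDP of [3, 5] satisfies this assumption. There $s_i(t+1)$ has parents $s_{N_i}(t)$ and $a_i(t)$, the rewards are $r_i(s_i(t),a_i(t))$, and a $k$-hop policy observes $s_{N_i^k}(t)$. When $L=0$, the rounds are independent episodes. This case covers finite-horizon teams with history-dependent policies, with one action variable for each decision.

### 2.2 Hidden States and Material Observations

An observation can matter to an agent only because it matters to another agent. We capture this with a least fixed point.

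Let $H$ be obtained from $G$ by deleting some arcs into actions. For an action $D$, let $R_H(D)$ be the set of rewards that descend from $D$ in $H$. Let $U_H(D)$ be the smallest set $U$ with the following properties.

- **(U1)** $R_H(D)\subseteq U$.
- **(U2)** Every $H$-parent of a node of $U$ lies in $U\cup O(D)\cup\{D\}$.
- **(U3)** If a directed path of states starts in $U\setminus O(D)$ and meets $O(D)$ only at its last node, that node lies in $U$.

These rules adapt the Bayes-ball algorithm [12]. Define
$$Z_H(D)=\{\text{states in }U_H(D)\setminus O(D)\},\qquad M_H(D)=O(D)\cap\big(U_H(D)\cup \mathrm{pa}_H(U_H(D))\big).$$

Let $H_0$ have no arcs into actions. Let $H_{\ell+1}$ contain the arc $X\to D$ exactly when $X\in M_{H_\ell}(D)$. These graphs increase with $\ell$ and are shift-invariant, so they stabilize.

From now on $H$ denotes the limit, and we drop the subscript $H$. We call $Z(D)$ the *hidden states* of $D$ and $M(D)$ its *material observations*. We also write $K(D)=U(D)\cup M(D)$.

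## 3 Impossibility Results

**Obstruction 1: Crossed information.** Distinct actions $D,E$ are *linked* if
$$R(D)\cap R(E)\ne\emptyset,\qquad M(E)\subseteq K(D),\qquad M(D)\subseteq K(E).$$
*Coupling*, written $\sim$, is the smallest symmetric relation that contains the linked pairs and satisfies
$$D\sim B,\quad E\sim B,\quad D\neq E,\quad M(D)\cup M(E)\subseteq M(B)\quad\Longrightarrow\quad D\sim E. \tag{1}$$

**Definition 1.** A pair $D\sim E$ is *crossed* if neither of $M(D)$ and $M(E)$ contains the other.

**Example 1.** Let $L=0$, and let $X,Y$ be independent states. Action $D$ observes $X$, action $E$ observes $Y$, and action $B$ observes both. The rewards depend on $\{X,D\}$, $\{Y,E\}$, $\{D,B\}$ and $\{E,B\}$. Then $D$ and $E$ share no reward, but they are coupled through $B$ and crossed. If the reward on $\{Y,E\}$ is deleted, $Y$ is material to nobody and no crossed pair remains.

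**Obstruction 2: Leaks.** The second obstruction arises when an earlier action can tell $D$ something about its hidden states. The earlier action may belong to the same agent.

**Definition 2.** A *leak* for $D$ is a directed path of $G$ that starts in $Z(D)$, contains an action, and meets $O(D)$ exactly at its last node. It is a *leak at level $\ell$* if it starts in $Z_{H_\ell}(D)$.

**Example 2.** Take the chain $X\to E\to Y\to D$, with actions $E,D$ and one reward on $\{X,D\}$. The path from $X$ to $Y$ is a leak, and $E$ faces a compression problem. No observation is material here. This is why leaks must be sought in $G$ and not only in $H$.

**Theorem 1 (Hardness).** *Fix an architecture $G$, and restrict the reward tables to $[0,1]$.*

1. *If $G$ has a leak, there is a constant $\varepsilon_0>0$ such that approximating $J^\star$ within $\varepsilon_0$ is NP-hard.*
2. *If $G$ has a crossed pair, approximating $J^\star$ within some inverse polynomial of the input size is NP-hard.*

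*Proof sketch.* A leak encodes maximum coverage, and a crossed pair encodes satisfiability. The difficulty is that the required paths may pass through other agents, who need not relay values faithfully. We audit each relay by a rare encrypted test. An audit may need further relays, but these use arcs from an earlier stage of the fixed point. Audits are sound below the first level at which a leak occurs. Appendix C gives the proof.

A constant gap should not be expected in part 2. Two agents with independent observations play a free game, which has a quasi-polynomial approximation scheme [13].

## 4 Algorithm and Analysis

Suppose now that $G$ has no leak and no crossed pair.

Fix a shift-invariant topological order of $G$ that respects time. Order the actions by the last node of $M(D)$, then by $|M(D)|$, then by agent index. Empty sets come first, and for $L=0$ we compare only actions of one round. Call this order $\prec$. Define the *input* of $D$ as
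$$I(D)=M(D)\cup\{E: E\sim D,\ E\prec D\}.$$

An *ordered policy* draws each action from a distribution $\pi_i(a\mid x_{I(D)})$. Since no pair is crossed, every action $E\in I(D)$ has $M(E)\subseteq M(D)$. A deterministic ordered policy can therefore be executed with the original observations: each agent recomputes, recursively, the actions in its input.

For an original or ordered policy $\pi$, let $\mu_i^\pi(z,a)$ be the stationary law of the input and action of agent $i$.

> **Algorithm 1: Independent natural policy gradient on ordered policies**
>
> 1. Start from the uniform ordered policy $\pi^0$.
> 2. For $t=0,\dots,T-1$, all agents simultaneously update
> $$\pi_i^{t+1}(a\mid z)\propto\pi_i^t(a\mid z)\exp\big(\alpha A_i^{\pi^t}(z,a)\big).$$
> 3. Return the deterministic policy $\sigma_i(z)\in\arg\max_a A_i^{\pi^T}(z,a)$.

The local advantages $A_i^\pi$ are those of the next theorem. By (2), the derivative of $J$ in the softmax logit of $(i,z,a)$ is $\mu_i^\pi(z,a)A_i^\pi(z,a)$.

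**Theorem 2 (Global optimality).** *Suppose Assumption 1 holds and $G$ has no leak and no crossed pair.*

1. *The value $J^\star$ and an optimal deterministic policy are computable in polynomial time. The optimum over ordered policies also equals $J^\star$.*
2. *For each strictly positive ordered policy $\pi$ there are functions $A_i^\pi$ with $\sum_a\pi_i(a\mid z)A_i^\pi(z,a)=0$ such that every original or ordered policy $\pi'$ satisfies*
$$J(\pi')-J(\pi)=\sum_{i=1}^n\langle\mu_i^{\pi'},A_i^\pi\rangle. \tag{2}$$
*They satisfy $|A_i^\pi|\le\bar A$, where $\bar A$ depends on the instance but not on $\pi$.*
3. *Let $\Pi_\delta$ be the set of ordered policies with all probabilities at least $\delta>0$. Every first-order stationary point of $J$ on $\Pi_\delta$ maximizes $J$ on $\Pi_\delta$.*
4. *Let $a_{\max}$ be the largest number of actions of an agent. With $\alpha=\bar A^{-1}\sqrt{2\log a_{\max}/T}$, Algorithm 1 satisfies*
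$$\frac{J^\star-J(\sigma)}{n}\le\bar A\sqrt{\frac{2\log a_{\max}}{T}}.$$

*Proof sketch.* The law of each agent's input is obtained, through a fixed kernel, from the input and action of at most one predecessor. This holds even for policies that use immaterial observations. The predecessor relation consists of cycles and trees. Each cycle is a single-agent MDP, and the trees are solved by backward induction. Appendix B gives the proof.

**Corollary 3 (Dichotomy).** *Under Assumption 1, computing $J^\star$ takes polynomial time if the architecture has no leak and no crossed pair, and is NP-hard otherwise.*

## 5 Illustration on Networked Systems

Let $C_{ij}$ be the interaction coefficients of [3, 5]. Thus $C_{ij}$ is the largest change, in total variation, of the kernel of agent $i$ caused by changing $s_j$, or $(s_i,a_i)$ when $j=i$. The *Nash gap* of an agent is the largest increase of $J$ that it can obtain by changing its own policy.

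**Corollary 4.** *Fix a connected network with at least two agents, and consider $k$-hop policies.*

1. *If $k$ is at least the diameter, Theorem 2 applies.*
2. *Otherwise, for every $\rho>0$, approximating $J^\star$ within some positive constant is NP-hard even when $\max_i\sum_jC_{ij}\le\rho$.*
3. *If an agent does not observe the whole network, approximating its Nash gap at a given policy within some positive constant is NP-hard.*

Tractable architectures need not be centralized, as two examples show.

- *Pipelines.* Place the agents on a rooted tree. The root controls an MDP, and every other agent's next state depends on its parent's state and action. Each agent has a reward $r_i(s_i,a_i)$ and observes $s_i$ together with any other current states. Only $s_i$ is material, there are no leaks, and no actions are coupled.
- *Incomparable observations.* Three agents observe $X$ and share one reward on $X$ and their actions. Each pair also shares its own noisy signal of $X$. The observation sets are incomparable, but every material set is $\{X\}$.

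**Limitations and Future Work.** The dichotomy concerns a fixed architecture with growing alphabets. It does not classify growing networks with fixed alphabets, or special kernels within a hard architecture. Agents see actions only through state variables. Direct observation of actions, and average-reward architectures that violate Assumption 1, are not covered. Algorithm 1 is analyzed with exact advantages, and we do not give a sample complexity.

## Appendix

**Proof map.** Theorem 2 follows from Lemmas 5 and 6 in Appendix B. Theorem 1 follows from Lemma 7, Proposition 8 and two reductions in Appendix C. Appendix D proves Corollary 4.

## A Related Work

**Tractable information structures.** The closest work concerns finite-horizon influence diagrams. Lauritzen and Nilsson [9] introduced soluble diagrams, for which updating one decision at a time is globally optimal. Koller and Milch [14] characterized when one decision relies on another. Parmentier et al. [15] characterized soluble diagrams by the convexity of their achievable moments.

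These results identify when a particular method succeeds. They do not locate the computational boundary: the second example of Section 5 is insoluble but tractable. Earlier hardness results concern particular structures [10, 11] or growing graphs [16]. Müller and Montúfar [17] describe the nonconvex geometry of memoryless average-reward control. For logical specifications, Finkbeiner and Schewe [23] classified distributed architectures by decidability.

**Techniques taken from earlier work.** Milch and Koller [18] study the joint removal of observations while preserving equilibria. Lee and Bareinboim [19] use the fact that deterministic actions can be recomputed. One-time pads along paths through observed nodes are standard in the value-of-information literature [19, 21]. Van Merwijk, Carey and Everitt [20] recursively give downstream decisions an incentive to copy values. Our audits build on that idea. They must also keep the copied value secret and remain sound when policies are reused across time.

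Ordering simultaneous agents follows the agent-by-agent reformulation in [22]. Once (2) is known, the convergence argument is that of [1, 2].

## B Proof of Global Optimality

Throughout this appendix, Assumption 1 holds and there is no leak and no crossed pair.

### B.1 Basic Facts

- **(F1)** $K(D)\cap O(D)=M(D)$, and every $H$-parent of a node of $U(D)$ lies in $K(D)\cup\{D\}$.
- **(F2)** Every node of $K(D)$ has a directed $H$-path to $R(D)$.
- **(F3)** If an action $E$ is a proper $H$-ancestor of an action $B$, then $E\prec B$ and $M(B)\subseteq K(E)$.
- **(F4)** If $D\sim E$, then $M(E)\subseteq K(D)$.

Fact (F1) restates the definitions. For (F2), nodes of $M(D)$ reach $R(D)$ through $D$, and the other nodes of $U(D)$ enter by (U1) or (U2).

For (F3), some node of $M(B)$ descends from $E$, which gives $E\prec B$. Since $M(B)\neq\emptyset$, there is an $H$-path from $B$ to a reward. It avoids $O(E)\cup\{E\}$ by acyclicity, so $B\in U(E)$ and (F1) applies.

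Fact (F4) follows by induction on (1). None of these four facts uses the absence of obstructions.

The graph of an ordered policy is $H$ with added arcs $E\to D$ for the actions $E\in I(D)$. It is acyclic, because $\prec$ increases along its paths. All actions that $D$ needs recursively have material sets inside $M(D)$. By Assumption 1, they lie in the round of $D$ or the preceding $L$ rounds. The Doeblin argument of Section 2.1 therefore applies to ordered policies too.

### B.2 The Last Action

A *scope* is the parent set of a reward $W$ or the input $I(B)$ of an action $B$. A *feeder* of a scope $S$ is an action that lies in $S$, or that reaches $S$ by a directed path whose other nodes are states.

If $S$ has no feeder, the law of $x_S$ does not depend on the policy. Otherwise it has a $\prec$-largest feeder. Indeed, the rounds of the feeders are bounded above, and $\prec$ respects rounds by Assumption 1.

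**Lemma 5.** *Let $D$ be the largest feeder of $S$, and let $i$ be its agent. There is a kernel $T_S$, computable in polynomial time, such that every original or ordered policy satisfies*
$$\mathbb P_\pi(x_S=\cdot)=\sum_{z,a}\mu_i^\pi(z,a)\,T_S(\cdot\mid z,a).$$
*The kernel copies the coordinates of $S$ that lie in $I(D)\cup\{D\}$. The remaining coordinates are states, and it gives positive probability to all their joint values.*

**Proof.** Say that an action $E$ *attends to* $S$ if one of the following holds:

- $S$ is the parent set of $W$, and $W\in R(E)$;
- $S=I(B)$, and $E$ lies in $I(B)$ or is a proper $H$-ancestor of $B$.

Feeders attend to $S$, and so do all actions that are their $H$-ancestors. If $E$ attends to $S$, then all states of $S$ lie in $K(E)$, by (F1), (F3) and (F4).

Let $\mathcal Z$ and $\mathcal E$ be the smallest sets with these two properties:

- $\mathcal Z$ contains each state outside $O(D)$ that lies in $S$ or is a parent of a node of $\mathcal Z\cup\mathcal E$;
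- $\mathcal E$ contains the last node of each directed path of states that starts in $\mathcal Z$ and meets $O(D)$ exactly at that node.

Put
$$\partial=\big(S\cup\mathcal E\cup\mathrm{pa}(\mathcal Z\cup\mathcal E)\big)\setminus\mathcal Z.$$
Since $D$ attends to $S$, we have $\mathcal Z\subseteq Z(D)$ and $\mathcal E\subseteq U(D)$. Hence the states of $\partial$ lie in $M(D)$.

*Step 1: every action $E\ne D$ in $\partial$ lies in $I(D)$.*

Each node of $\mathcal Z$ reaches $S\cup\mathcal E$ through states. So $E$ is a feeder or an $H$-ancestor of $D$. In both cases $E$ attends to $S$ and $E\prec D$. It remains to show $E\sim D$.

Call an action *listed* if $S=I(B)$ and the action lies in $S$. If both $D$ and $E$ are listed, (1) applies. Otherwise we check that they are linked.

- If $E$ is listed, then $M(E)\subseteq M(B)\subseteq K(D)$. If not, $E$ is a parent of $W$ or of a node of $\mathcal Z\cup\mathcal E$. Then $E\in U(D)$, and again $M(E)\subseteq K(D)$.
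- If $D$ is listed, then $M(D)\subseteq M(B)\subseteq K(E)$. If not, $D$ has a path through states to $W$ or to a state of $S$, and its endpoint lies in $K(E)$. No state of this path lies in $M(E)$, since (F3) would give $D\prec E$. Walking backward with (F1) gives $D\in U(E)$, and again $M(D)\subseteq K(E)$.

At least one of the two is unlisted, so $E\in U(D)$ or $D\in U(E)$. By (F2) they share a reward descendant, and so they are linked. We conclude that $\partial\subseteq I(D)\cup\{D\}$.

*Step 2: every action $E\in\partial$ satisfies $\mathcal Z\subseteq Z(E)$ and $\mathcal E\subseteq U(E)$.*

This is known for $E=D$. For $E\neq D$, Step 1 and (F4) give $M(E)\subseteq M(D)\subseteq K(E)$. We use induction along the construction of $\mathcal Z$ and $\mathcal E$.

A state added to $\mathcal Z$ lies in $K(E)$, because $E$ attends to $S$ or by (F1). It is not in $M(E)$, since $M(E)\subseteq O(D)$. So it lies in $Z(E)$.

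Now let $C$ be added to $\mathcal E$ by a path from $\mathcal Z$. If $C\notin O(E)$, then $C\in M(D)\subseteq K(E)$ gives $C\in U(E)$. If $C\in O(E)$, consider the first node of the path in $O(E)$. By (U3) it lies in $U(E)$, hence in $M(E)\subseteq O(D)$. That node must be $C$.

*Step 3: in the graph of the policy, suppose that a child $c$ of a node $h\in\mathcal Z$ lies in $\mathcal Z\cup\partial$ or is an ancestor of that set. Then $c\in\mathcal Z\cup\mathcal E$.*

Suppose not. Follow a directed path from $h$ through $c$ until it first returns to $\mathcal Z\cup\partial$. Its endpoint is not in $\mathcal Z\cup\mathcal E$, because all parents of that set lie in $\mathcal Z\cup\partial$. So it ends at an action $E\in\partial$ or at a state of $M(D)$. In the second case, extend it to $E=D$.

For an ordered policy, repeatedly replace a segment $X\to E'\to E''$ with two consecutive actions by $X\to E''$. This is allowed because $M(E')\subseteq M(E'')$. We obtain a path of $G$ from $h$ to $E$ whose second node is $c$ or an action.

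By Step 2, $h\in Z(E)$. Since there is no leak, the path consists of states up to its first node in $O(E)$. In particular its second node is $c$. That first node in $O(E)$ lies in $M(E)\subseteq O(D)$. Hence the first node of the path in $O(D)$ belongs to $\mathcal E$, and all earlier nodes belong to $\mathcal Z$. This gives $c\in\mathcal Z\cup\mathcal E$, a contradiction.

*Step 4: factorization.*

Start the process from fixed values in a distant past. Write the joint law of $\mathcal Z\cup\partial$ and its ancestors as a product of kernels. By Step 3, the only factors involving $x_{\mathcal Z}$ are the state kernels of $\mathcal Z\cup\mathcal E$. These involve only nodes of $\mathcal Z\cup\partial$. So the conditional law of $x_S$ given $x_\partial$ is the same for every policy.

Let the starting time tend to $-\infty$. The conditional law converges to its stationary version under the uniform policy, which we take as $T_S$. Under that policy all finite configurations have positive probability. Their probabilities are computed from a linear system of polynomial size. ∎

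### B.3 Reduction to Dynamic Programming

Apply Lemma 5 to all rewards and inputs. We obtain a constant $c_0$ and tables $\tilde r_i$ such that
$$J(\pi)=c_0+\sum_i\langle\mu_i^\pi,\tilde r_i\rangle. \tag{3}$$
Each agent $j$ either has a fixed input law $\nu_j$, or has a *predecessor* $p(j)$ and a kernel $T_j$ such that
$$\sum_a\mu_j^\pi(z,a)=\sum_{z',a'}\mu^\pi_{p(j)}(z',a')\,T_j(z\mid z',a'). \tag{4}$$
These equations hold for all original and all ordered policies.

Each component of the graph with arcs $p(j)\to j$ is a rooted tree, or a cycle with trees attached. A cycle defines an MDP. Its states are pairs $(i,z)$, and it moves to the next agent $j$ of the cycle by the kernel $T_j$.

**Lemma 6.** *Each cycle MDP is communicating. Moreover, there are $N$ and $c>0$ such that, under every ordered policy, the $N$-step laws from any two states of the same agent have total variation distance at most $1-c$.*

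**Proof.** Unroll the cycle into actions $D_0\prec D_1\prec\cdots$, each the largest feeder of the next input. Their rounds tend to infinity.

For large $N$, no coordinate of $I(D_N)$ lies in $I(D_0)$. Each coordinate is therefore created at some step, either as the chosen action or as a freshly drawn state, and is then copied. Choosing these actions and draws to match a target input proves that the MDP is communicating.

Fix a default symbol for each state variable. At each step, all fresh draws are defaults with probability at least some $c_1>0$, whatever the input and action. We can realize this by an independent event of probability $c_1$ at each step.

Suppose all $N$ events occur, and let $N$ be large. Then $I(D_N)$ is generated from default states by the finitely many actions that $D_N$ needs recursively. Its law does not depend on the start, so we may take $c=c_1^N$. ∎

We use the following standard facts about a finite communicating MDP [24, Chapters 8–9]. Its optimal average reward is the same from all states. A deterministic stationary policy attains it from all states and can be computed by linear programming. No invariant state-action distribution has larger mean reward.

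**Proof of Theorem 2.**

*Part 1.* Maximize (3) over all probability vectors that satisfy (4) and have the fixed input laws $\nu_j$.

A leaf $j$ is eliminated by taking a maximizing action at each input and setting $V_j(z)=\max_a\tilde r_j(z,a)$. We then add $T_jV_j$ to the table of its predecessor. If it has no predecessor, we add $\langle\nu_j,V_j\rangle$ to $c_0$.

After all such eliminations only cycles remain. On a cycle, the normalized solutions of (4) are the invariant state-action distributions of its MDP. Solve each of these MDPs.

The result is a deterministic ordered policy. Its true laws $\mu_i$ satisfy (4), so they attain the maximum. Every original or ordered policy gives a feasible point of the same maximization. Finally, the deterministic policy is executable with the original observations.

*Part 2.* For a positive ordered policy $\pi$, solve
$$Q_i=\tilde r_i-g_i+\sum_{j:p(j)=i}T_jV_j,\qquad V_i(z)=\sum_a\pi_i(a\mid z)Q_i(z,a).$$
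Off the cycles this is a recursion with $g_i=0$. On a cycle it is the Poisson equation of an irreducible chain, with $g_i$ equal to its average reward.

Put $A_i^\pi=Q_i-V_i$. By (3) and (4), the difference $\sum_i\langle\mu_i^{\pi'},A_i^\pi\rangle-J(\pi')$ does not depend on $\pi'$. Evaluating it at $\pi'=\pi$ gives (2). Lemma 6 bounds the oscillation of each $V_i$ uniformly in $\pi$, which gives $\bar A$.

*Part 3.* By (2) and continuity of the stationary law, the derivative of $J$ at $\pi$ toward $\pi'$ is
$$\sum_{i,z}\mu_i^\pi(z)\sum_a\pi_i'(a\mid z)A_i^\pi(z,a).$$
All input probabilities $\mu_i^\pi(z)$ are positive, and $\Pi_\delta$ is a product over $(i,z)$. At a stationary point, every inner sum is therefore nonpositive for every $\pi'\in\Pi_\delta$. Now (2) gives $J(\pi')\le J(\pi)$.

*Part 4.* The exponential update and the greedy step both give nonnegative mean advantage at every input. By (2),
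$$J(\pi^0)\le\dots\le J(\pi^T)\le J(\sigma).$$
By Hoeffding's lemma, the logarithm of each normalizing constant is at most $\alpha^2\bar A^2/2$. Since $\pi_i^T(a\mid z)\le1$, we obtain
$$\sum_{t<T}A_i^{\pi^t}(z,a)\le\frac{\log a_{\max}}{\alpha}+\frac{\alpha\bar A^2T}{2}.$$
Average this against the laws $\mu_i$ of an optimal policy and sum over $i$. By (2), the left side becomes $\sum_{t<T}(J^\star-J(\pi^t))\ge T(J^\star-J(\sigma))$. The choice of $\alpha$ gives the bound. ∎

## C Proof of Hardness

**Proof roadmap.** We first allow instances in which agents can be ordered to copy values. Audits then remove these orders at a small cost. The two reductions are carried out in the simpler model.

### C.1 Programs

A *program* is a finite list of *registers* and *payoffs*, each placed at a node. Its shift by $t$ rounds is *copy $t$*. All copies run together, and the value of a node is the tuple of the registers placed there.

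- A state register is a prescribed function of fresh randomness and of registers of the same copy. Those registers lie at its parents or are listed earlier at its own node.
- An action register is either *free* or *bound*. A bound register must equal a specified register of the same copy at an observed state.
- A payoff lies at a reward node and depends on registers of the same copy at its parents.

The average reward of a policy equals the stationary expected payoff of one copy. To *carry* a value along a directed path, we place registers on it that repeat the value. At actions these registers are bound.

In our programs, the positions of the registers depend only on $G$, and payoffs are bounded by a constant. Constants and $O(\cdot)$ terms below do not depend on alphabet sizes. Registers with polynomial alphabets therefore give instances of polynomial size.

Place copy $0$ in rounds $L,\dots,\tau$, and call rounds $0,\dots,\tau$ the *window*. A *strategy* fixes all values before the window. It also gives each action node in the window its own deterministic rule for filling its free registers from its observation. Bound registers are filled correctly.

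Let $\mathrm{val}$ be the largest expected payoff of copy $0$ over strategies. A policy for the free registers *guarantees* $v$ if copy $0$ earns at least $v$ in expectation, whatever the values before the window.

### C.2 Audits

Let $X\in Z_{H_\ell}(D)\cup M_{H_\ell}(D)$. Unwinding (U1)–(U3) gives a *trail* of directed $H_\ell$-paths
$$X\Rightarrow C_1\Leftarrow F_1\Rightarrow C_2\Leftarrow\cdots\Rightarrow C_m\Leftarrow F_m\Rightarrow W,\qquad W\in R_{H_\ell}(D). \tag{5}$$
For $m=0$ it is a single path $X\Rightarrow W$. The $C_j$ lie in $O(D)$, and the paths $F_j\Rightarrow C_j$ consist of states. Every state on the trail, other than the initial $X$ and the $C_j$, lies in $Z_{H_\ell}(D)$. The first path may be trivial, with $X=C_1$.

To *encrypt* an element $u$ of a finite abelian group along the trail, carry $u$ to $C_1$. Each $F_j$ draws a uniform key $\kappa_j$, which is carried along both of its paths. The nodes $C_j$ store only
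$$c_1=u+\kappa_1,\qquad c_j=\kappa_j-\kappa_{j-1}\quad(j\ge2).$$
If $D$ reports a value $s$ to $W$, then $W$ *decodes*
$$s-\kappa_m=u+\delta,\qquad\text{where }\delta=s-\textstyle\sum_jc_j. \tag{6}$$
The action $D$ can always choose $\delta=0$. For $m=0$, we carry $u$ directly to $W$ and put $\delta=0$.

Suppose that the bound registers of a program use only arcs of $H_\ell$. Suppose also that $\ell=0$ or that there is no leak at level $\ell-1$. We call such a program *admissible at level $\ell$*.

To obtain an instance, we leave all action registers to the agents. We also add *noise*: each state node is independently replaced by a uniform value with probability $\zeta$.

**Lemma 7 (Audits).** *Let a program be admissible, and let $\varepsilon\in(0,1)$. One can add a constant number of registers and of tests at reward nodes, and assign each added state register a* quiet value *that depends only on added keys, so that the following hold.*

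1. *Every policy that fills the bound registers correctly extends to one under which a copy passes all its tests, unless noise hits one of its nodes.*
2. *Call a copy* clean *if its original state registers follow their rules, its original bound registers are correct, and its added state registers are quiet. Under every policy, in stationarity,*
$$\mathbb P(\text{copy }0\text{ is not clean})\le\varepsilon+\Gamma(\varphi+\zeta).$$
*Here $\varphi$ is the expected number of failed tests in a copy, and $\Gamma=\mathrm{poly}(1/\varepsilon)$.*

**Proof.** We use induction on $\ell$. For $\ell=0$ there are no bound registers, and nothing is added.

*The audit.* Consider a bound register $x'$ at an action $B$ that should equal a register $x$ at a state $X$. Write its alphabet as $\{1,\dots,Q\}\subset\mathbb Z_{2Q+1}$. Since $X\in M_{H_{\ell-1}}(B)$, there is a trail (5) for $B$ in $H_{\ell-1}$.

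Encrypt $u=bx$ along this trail, where $b$ is a coin equal to $1$ with probability $\eta\le1/2$. The coin is placed as follows.

- If the first path has an interior state, draw and apply $b$ at the first such state.
- If it has none and $m\ge1$, draw $b$ at $F_1$, carry it with $\kappa_1$, and apply it at $C_1$.
- If it has none and $m=0$, use $b=1$. No state register is added on this path.

The action $B$ has a new free register $s$. Carry the report $(x',s)$ along an $H_{\ell-1}$-path from $B$ to $W$. The first state of this path, if there is one, blanks the report unless a second coin of bias $\eta$ equals $1$.

The test fails if the report arrives and the decoded value is neither $0$ nor $x'$. A correct report with $\delta=0$ passes. The quiet values are those taken when all coins are $0$, and they depend only on keys.

Add an independent audit for each bound register, and declare the original bound registers free. The new bound registers use arcs of $H_{\ell-1}$, so the new program is admissible at level $\ell-1$. Apply the induction hypothesis to it with accuracy $\varepsilon_1$. Part 1 follows.

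*Soundness.* Couple the real process with an ideal one that uses the same policy and randomness. In the ideal process, the registers of copy $0$ are overwritten so that it is clean for the new program. The two processes agree except with probability at most
$$\beta=\varepsilon_1+\Gamma_1(\varphi+\zeta).$$

Fix one audit in the ideal process. The states that hold its coin $b$, its keys or $u$ in the clear lie in $Z_{H_{\ell-1}}(B)$. Neither $B$ nor any action that is a $G$-ancestor of $B$ observes them, since there is no leak at level $\ell-1$. Hence $(x,x',\delta)$ depends on $b$ and the keys only through $c_1,\dots,c_m$.

Fix all other randomness. The variables $\kappa_1,c_2,\dots,c_m$ are independent and uniform. The value $x$ is determined before $c_1$, so $c_1=bx+\kappa_1$ is uniform given $b,c_2,\dots,c_m$. Thus $(x,x',\delta)$ is independent of $b$. The report coin is drawn after $B$ acts and is independent of all these variables.

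Suppose $x'\ne x$. Passing with $b=0$ requires $\delta\in\{0,x'\}$. For $b=1$ the decoded value is then $x$ or $x+x'$, and neither lies in $\{0,x'\}$. So a wrong register fails its test with probability at least $\eta^2$. This also holds in the case $m=0$ with $b=1$ fixed, where the decoded value is $x$.

In the real process, the register is therefore wrong with probability at most $\beta+\eta^{-2}(\varphi+\beta)$. Summing over the audits and their coins gives
$$\mathbb P(\text{copy }0\text{ is not clean})\le O(\eta)+O(\eta^{-2})(\varphi+\beta).$$
Choose $\eta$ to be a small multiple of $\varepsilon$, and $\varepsilon_1$ a small multiple of $\varepsilon\eta^2$. ∎

**Proposition 8.** *Given an admissible program and $\varepsilon\in(0,1)$, one can construct an instance, in time polynomial in the program size and $1/\varepsilon$, whose rewards are bounded by $\mathrm{poly}(1/\varepsilon)$ and which satisfies*
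$$v-\varepsilon\le J^\star\le\mathrm{val}+\varepsilon$$
*for every $v$ that some policy guarantees.*

**Proof.** Apply Lemma 7 with accuracy $\varepsilon'$, and charge $\Lambda$ for each failed test.

Fix any policy. Overwrite registers in the window so that every copy meeting it is clean there. This changes the process with probability $O(\varepsilon'+\Gamma(\varphi+\zeta))$. Now condition on the past, the added keys and the agents' private randomness. The modified process becomes a strategy for the original program. Hence
$$J(\pi)\le\mathrm{val}+O\big(\varepsilon'+\Gamma(\varphi+\zeta)\big)-\Lambda\varphi.$$

Conversely, a policy that guarantees $v$ extends to one with $J\ge v-O((1+\Lambda)\zeta)$. Choose $\varepsilon'$ to be a small multiple of $\varepsilon$, then $\Lambda$ a large multiple of $\Gamma$, and finally $\zeta>0$ a small multiple of $\varepsilon/\Lambda$. The noise makes all kernels strictly positive. ∎

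### C.3 Crossed Pairs

We prove Theorem 1(2) when there is no leak. The other case follows from part 1.

Let $D\sim E$ be crossed. Choose $X\in M(E)\setminus M(D)$ and $Y\in M(D)\setminus M(E)$. By (F4), $X\in Z(D)$ and $Y\in Z(E)$.

Take a 3-CNF formula with $N$ variables and $N'$ clauses. The state $X$ draws a uniform clause $x$, and $Y$ draws a uniform variable $y$. The action $E$ holds a bound copy of $x$ and a free literal $e$. The action $D$ holds a bound copy of $y$ and a free bit $d$. We want to pay
$$\mathbf 1\{e\text{ is a literal of }x\text{ on the variable }y,\text{ and }d\text{ satisfies it}\}. \tag{7}$$

Call a register at an action $B$ *computable* if the policy fills it with a function of those of $x,y$ whose node lies in $M(B)$.

**Claim.** Let $u,v$ be tuples of registers at two coupled actions, and let $g$ be a function of their values. One can add registers and payoffs, with bound registers along $H$, whose total payoff is always at most $g(u,v)$. If $u$ and $v$ are computable, the new free registers can be filled computably so that equality holds.

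We use induction on the derivation of the coupling. For a linked pair, carry $u$ and $v$ to a common reward and pay $g$.

For a pair coupled through $B$ by (1), give $B$ a free register $v'$. By induction we can implement $g(u,v')$ and $-(\max g-\min g)\mathbf 1\{v'\ne v\}$. Their sum is at most $g(u,v)$. If $v$ is computable, the inclusion in (1) lets $B$ set $v'=v$ computably. This proves the claim.

Apply the claim to (7). The resulting program is admissible. If the formula is satisfiable, let $D$ answer by a satisfying assignment and let $E$ name a true literal. This guarantees $1/N$.

Now consider any strategy. Only actions that observe $X$ can read the register $x$. None of them is $D$ or a $G$-ancestor of $D$, since there is no leak. So $d$ does not depend on $x$, and likewise $e$ does not depend on $y$.

Fix all other randomness. Then $d=d(y)$ is an assignment and $e=e(x)$. The mean of (7) is at most $1/N$ times the fraction of clauses that this assignment satisfies. For an unsatisfiable formula we obtain $\mathrm{val}\le(1-1/N')/N$.

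Apply Proposition 8 with $\varepsilon=1/(4NN')$, and rescale the rewards to $[0,1]$. ∎

### C.4 Leaks

We prove Theorem 1(1), using the following form of Feige's theorem on maximum coverage [25, Section 5]. The input is a universe $\mathcal U$, an integer $q$, and sets $S_j\subseteq\mathcal U$, each of size $|\mathcal U|/q$. It is NP-hard to distinguish these two cases:

- **Yes:** some $q$ of the sets partition $\mathcal U$.
- **No:** any $q$ of the sets cover at most $2/3$ of $\mathcal U$.

We may assume that every point lies in some set. For an odd prime $p>|\mathcal U|$, embed $\mathcal U$ in the parabola $\{(u,u^2)\}\subset\mathbb F_p^2$. A nonzero translate of the parabola meets it in at most one point.

**Choosing the source.** Let $\ell$ be the least level with a leak, say for $D$. Call a state *tapped* if it is observed by an action that is a proper $G$-ancestor of $D$.

The leak gives a node $h\in Z_{H_\ell}(D)$ with a path of states, avoiding $O(D)$, to a tapped state. Among all such $h$, choose one whose trail (5) is shortest. Let $Y$ be the first tapped state on its path.

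No hidden state at a later position of the trail is tapped. Otherwise that state, or the source $F_j$ of the path $F_j\Rightarrow C_j$ containing it, would be a choice with a shorter trail.

Among directed paths of $G$ from $Y$ to $O(D)$ whose second node is an action, choose a path $P$ with the fewest states after $Y$. Let $c\ge1$ be their number.

**The program.** Let $\eta$ be a small constant, and put $\theta=\eta^{c+1}$.

- *Source.* The node $h$ draws a flag $f$, equal to $1$ with probability $\theta$. It draws $x$ uniformly from $\mathcal U$ if $f=1$, and uniformly from $\mathbb F_p^2$ otherwise. Carry $(f,x)$ to $Y$, and encrypt $x$ along the trail.
- *Channel.* Each node of $P$ after $Y$ has a *message register*. At an action it is free, with values in $\{1,\dots,q\}$. At a state it repeats the preceding message if an independent *gate* is open, and is blank otherwise. Each gate is open with probability $\eta$.
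- *Answer.* The action $D$ has a free register $(j,s)$, which is carried to $W$ along $H_\ell$. The first state of this path blanks it except with probability $\gamma=\theta^2$. If the path has no state, put $\gamma=1$.
- *Payoff.* The payoff is $1$ if the answer arrives and the decoded value $x+\delta$ lies in $S_j$. Otherwise it is $0$.

This program is admissible at level $\ell$. The coin that blanks the answer is drawn after $D$ acts, so it multiplies the expected payoff by $\gamma$.

**Routes.** Agents may use the channels of other copies, so we account for all of them. Form a directed graph on all message registers. Each register points to the next one on its copy of $P$. Each state register also points to all message registers of the actions that observe its node.

A *route* is a path in this graph from an action observing $Y$ to a state of $O(D)$. It is *open* if all its gates are open. Every route has at least $c$ gates.

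Let $\Omega$ be the event that exactly $c$ gates in the window are open and some route is open. Its probability $\omega$ is a constant, and $\omega\ge\eta^c/2$ for small $\eta$. More than $c$ gates are open with probability $O(\eta^{c+1})$. On $\Omega$, the minimality of $c$ implies that $D$ sees exactly one nonblank message.

**No instances.** Fix a strategy. Except with probability $O(\theta^2)$, no answer of another copy passes its blanking coin within the window. Discard this exception.

Condition on the gates, on the other copies' randomness, and on $c_1,\dots,c_m$. These are independent of $(f,x)$. The only tapped state that holds $(f,x)$ or a key of copy $0$ in the clear is $Y$. Therefore the observation of $D$ depends on $(f,x)$ only through open routes.

An answer $(j,\delta)$ wins on a subset of $\mathcal U$ that is contained in one of the given sets. Indeed, this subset is $S_j$ if $\delta=0$, and has at most one point otherwise. Given $f=1$, the winning probability is thus at most $1/q$ when no route is open. It is at most $2/3$ on $\Omega$, where $D$ has at most $q$ possible answers.

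Given $f=0$, the winning probability is at most $(q+1)^{O(1)}|\mathcal U|/p^2$, because $D$ sees a constant number of messages. Choose $p$ of polynomial size so that this is at most $\theta^2$. We obtain
$$\mathrm{val}\le\gamma\theta\Big[\tfrac1q+\omega\big(\tfrac23-\tfrac1q\big)+O(\eta^{c+1})\Big]. \tag{8}$$

**Yes instances.** Number the parts of the partition $1,\dots,q$. Each action fills all its message registers by the following rule, with fixed tie-breaking.

1. If it observes a copy of $Y$ whose flag is $1$, it writes the index of the part containing that copy's $x$.
2. Otherwise, it repeats a nonblank message that it observes.
3. If there is none, it writes $1$.

The action $D$ names the part whose index it sees in a nonblank message, or the first part if it sees none. It uses $\delta=0$.

Condition on $f=1$. All other flags in the window are $0$ except with probability $O(\theta)$. When they are all $0$ and $\Omega$ occurs, every nonblank state message in the window is the correct index, and $D$ wins. When no route is open, $D$ wins with probability exactly $1/q$. So this policy guarantees
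$$\gamma\theta\Big[\tfrac1q+\omega\big(1-\tfrac1q\big)-O(\eta^{c+1})\Big]. \tag{9}$$

For small $\eta$, the bounds (8) and (9) differ by at least $\gamma\theta\eta^c/10$. This constant depends only on $G$. Apply Proposition 8 with a quarter of it. The resulting rewards are bounded by a constant, so a constant gap remains after rescaling to $[0,1]$. ∎

## D Proof of Corollary 4

*Part 1.* Every action observes all states of its round. Hence $Z(D)$ contains only later states, and there is no leak. By (F4), coupled actions lie in the same round. Then (F1) shows that their material sets are equal.

*Part 2.* Choose agents $u,v$ at distance $k+1$, and a neighbor $w$ of $v$ at distance $k$ from $u$. Let $D=a_u(t)$. Consider the path of states
$$s_v(t-2)\to s_v(t-1)\to s_v(t)\to s_w(t+1)\to\cdots\to s_u(t+k+1).$$
It avoids $O(D)$ and ends at a parent of a reward in $R_{H_0}(D)$. Therefore
$$s_v(t-2)\to a_v(t-2)\to s_v(t-1)\to s_w(t)$$
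is a leak at level $0$.

Run the construction of Appendix C.4, taking $h=Y$ to be the last tapped state on the first path. Its trail has $m=0$ and contains no later tapped state, which is the property that the construction needs. There are no bound registers.

In addition, blank each carried register on the two paths to $W$ independently with probability $1-\eta$. Neither $D$ nor its ancestor actions observe these coins in copy $0$. They therefore multiply the expected payoff by a constant.

Every state register now ignores its parents with probability at least $1-\eta$. Hence $\sum_jC_{ij}=O(\eta)$, and the final noise cannot increase these coefficients. Choose $\eta$ small enough that the sum is at most $\rho$.

*Part 3.* Let $u$ be the agent, and choose $v$ at distance $k+1$ from it. Regard the other agents' actions as states, whose kernels are their policies.

As above, $s_v(t)$ is hidden for $D=a_u(t)$. Since $D$ observes no earlier state, the ancestor $s_u(t-k-1)$ of $s_v(t)$ is hidden too. Thus
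$$s_u(t-k-1)\to a_u(t-k-1)\to s_u(t-k)\to\cdots\to s_u(t)$$
is a leak. By Theorem 1, the best-response value of $u$ is NP-hard to approximate within a constant. The Nash gap is this value minus $J(\pi)$, and $J(\pi)$ is computable in polynomial time. ∎
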